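# A SHARP LOWER BOUND FOR THE LASSO OVER WEAKLY CORRELATED DESIGNS WITH SYMMETRIC HEAVY TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurate the LASSO can be in the model
$$Y=X\beta+\xi$$
when the errors have infinite variance and the $n\times p$ design is chosen favorably. Let $\beta$ be $s$-sparse, and let the $\xi_i$ be i.i.d. and symmetric with $P\{|\xi_i|>t\}\sim t^{-\alpha}$, $1<\alpha<2$. Suppose that $L=\log(p/s)\to\infty$ and $L=o(n^{1/\alpha})$.

Take any designs with columns of length $\sqrt n$ and rows of equal length that satisfy a weak sparse eigenvalue bound and a nullspace condition. We find $\beta$ for which, even with the penalty chosen in hindsight,
$$P\Big\{\|X(\hat\beta-\beta)\|\le t\sqrt s\,n^{1/\alpha-1/2}L^{(\alpha-1)/2}\Big\}\le\exp\{-(\kappa/t)^{2\alpha/(2-\alpha)}\}+o(1),$$
where $\kappa$ is explicit. If $p\le n$ or $sL^\alpha=o(n)$, then for each $t$ equality is attained by block diagonal designs with asymptotically balanced rows. Designs in this class with bounded entries do not even attain the rate.

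The same Fréchet function describes how small the largest coefficient of $\xi$ can be made by a choice of orthonormal basis. The theorems also cover regularly varying tails and rows of unequal length.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $R(t)$, $b_n$ | $P\{\lvert\xi_1\rvert>t\}$, and constants with $nR(b_n)\to1$ |
| $L$ | $\log(p/s)$ |
| $m$, $T$ | block size and noise level, see (1.2) |
| $K,c,\kappa$ | constants in (1.3) |
| $G_\omega(t)$ | $\exp\{-\omega(\kappa/t)^{2\alpha/(2-\alpha)}\}$ |
| $\omega(X)$ | effective fraction of rows, see (1.6) |
| $\phi(k)$ | largest $k$-sparse eigenvalue of $X^TX/n$ |
| $\lVert z\rVert$ | Euclidean norm |
| $\lVert z\rVert_{(k)}$ | root mean square of the $k$ largest $\lvert z_j\rvert$, a norm |

## 1. INTRODUCTION

In the regression model $Y=X\beta+\xi$, the LASSO
$$\hat\beta_\lambda\in\arg\min_{u\in\mathbb R^p}\big[\|Y-Xu\|^2+\lambda\|u\|_1\big]\tag{1.1}$$
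depends on the noise only through the cross term $X^T\xi$. When the variance is infinite, this term can be large for two reasons.

(1) Many moderate errors can line up with one of the columns. Spreading the columns out makes this worse.

(2) One very large error can land on a large entry. Concentrating the columns makes this worse.

We find the best compromise between the two, including the constant.

Our starting point is the dissertation [1]. Its Theorem 4.1.2 asserts that $\|X^T\xi\|_\infty=O_P(b_n)$ under a moment condition and a majorizing measure condition on the design. Its Theorem 4.2.1 puts the LASSO within a factor $\lambda/b_n$ of the oracle rate, however slowly that factor diverges. Section 5 of [1] proposes the square root LASSO as a way to remove the factor.

A majorizing measure is a compactness assumption on the columns. We ask what survives when it is replaced by the usual assumption of sparse regression, that the columns are weakly correlated. For Pareto tails and balanced rows, the answer is that the factor $L^{(\alpha-1)/2}$ must be paid under every choice of penalty, including that of the square root LASSO. On suitable designs nothing more is paid. Conjecture 5.2.1 of [1] keeps the majorizing measure, and we do not address it.

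For Gaussian errors, all orthogonal designs are equivalent and the sharp factor is $\sqrt{2L}$ [9]. No other design improves its order [7]. For heavy tails, the results known to us treat particular designs or worst cases:

- Gaussian designs give a cross term of order $b_n(\log p)^{1/2}$. The self-normalized bounds behind the square root LASSO [5] give this order for bounded designs.
- The Fourier design has the smaller exponent $1-1/\alpha$, by Mikosch, Resnick and Samorodnitsky [13].
- Averkamp and Houdré [2] study thresholds for non-Gaussian noise in wavelet bases.
- Chang [8] determines the largest possible order of top-$k$ norms under moment constraints.

The minorations of Marcus and Pisier [12] and Talagrand [15] are the closest general lower bounds. They have unspecified constants and do not optimize over designs. Our exponent $(\alpha-1)/2$ is smaller than both exponents above. At $\alpha=3/2$ it is $1/4$, against $1/3$ and $1/2$. To our knowledge neither it nor the optimal probability $G_\omega$ has appeared before.

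Section 2 measures effect (1). Section 3 combines it with effect (2) to get the lower bounds, and Section 4 builds designs that attain them. The main results are Theorems 3.2.1, 3.3.1 and 4.3.1.

### 1.1 Regular Variation at Two Scales

All limits are as $n\to\infty$, and $p$, $s$, $X$ depend on $n$. The following is assumed throughout.

**(E)** The $\xi_i$ are i.i.d. and symmetric, and $R$ is regularly varying of order $-\alpha$, $1<\alpha<2$. Also $s\ge1$, $L=\log(p/s)\to\infty$ and $L=o(b_n)$.

Put
$$m=\frac{L}{R(b_n/L)},\qquad T=b_n\sqrt{n/m},\qquad \eta_i=\xi_i/b_n.\tag{1.2}$$
Potter's bounds [6] give $n/m=L^{\alpha-1+o(1)}$. Thus $m=o(n)$, and $m\ge n/L$ for large $n$. If $R(t)\sim t^{-\alpha}$, then $m\sim nL^{1-\alpha}$ and $T\sim n^{1/\alpha}L^{(\alpha-1)/2}$.

Let $\nu(du)=\alpha u^{-\alpha-1}du$ on $(0,\infty)$, and let $\mathcal M=\sigma(|\eta_1|,\dots,|\eta_n|)$. Given $\mathcal M$, the signs of the errors are independent and uniform. The letter $C$ denotes constants that do not depend on $n$.

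**Lemma 1.1.1.** *(i) For $w>0$, we have $nP\{|\eta_1|>w\}\to w^{-\alpha}$ and*
$$nE[\eta_1^2;|\eta_1|\le w]\to\frac{\alpha w^{2-\alpha}}{2-\alpha},\qquad nE[|\eta_1|;|\eta_1|>w]\to\frac{\alpha w^{1-\alpha}}{\alpha-1}.$$
*(ii) If $f$ is piecewise continuous, $|f(u)|\le C\min(u,u^2)$ and $a>0$, then*
$$\frac mL\,Ef(aL|\eta_1|)\to a^\alpha\int f\,d\nu .$$
*(iii) If $\sum_iy_i^2\le m$, then $E\big(\sum_iy_i^2\eta_i^2\big)^{1/2}\le C\sqrt{m/n}$.*

*Proof.* Part (i) follows from regular variation and Karamata's theorem [6].

For (ii), let $u_n=b_n/L\to\infty$. The measures $R(u_n)^{-1}P\{|\xi_1|/u_n\in\cdot\}$ converge vaguely to $\nu$. Karamata's theorem bounds the limiting contributions of $(0,\delta)$ and $(1/\delta,\infty)$ by $C\delta^{2-\alpha}$ and $C\delta^{\alpha-1}$.

For (iii), split the errors at $|\eta_i|=1$. By (i), the expectation is at most $(Cm/n)^{1/2}+Cn^{-1}\sum_i|y_i|$. Finally, $\sum_i|y_i|\le\sqrt{nm}$. □

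Our constants are
$$K=\int_0^\infty\frac{u^{1-\alpha}}{\cosh^2u}\,du,\qquad c=\frac{\alpha K^{1/\alpha}}{\alpha-1},\qquad \kappa^2=\frac{4K}{(\alpha-1)^\alpha(2-\alpha)^{2-\alpha}}.\tag{1.3}$$
Let $H(z)=\frac12(1+z)\log(1+z)+\frac12(1-z)\log(1-z)$. Its power series is even with nonnegative coefficients, so $H(\rho z)\le\rho^2H(z)$ for $|\rho|\le1$. Since $H(\tanh u)=u\tanh u-\log\cosh u$, integration by parts gives
$$\int H(\tanh u)\,d\nu=K,\qquad\int\log\cosh u\,d\nu=\frac K{\alpha-1},\qquad\int u\tanh u\,d\nu=\frac{\alpha K}{\alpha-1}.\tag{1.4}$$
The constant $\kappa$ enters through
$$\max_{0\le D\le t}(t-D)^\alpha D^{2-\alpha}=\Big(\frac{\alpha t}2\Big)^\alpha\Big(\frac{(2-\alpha)t}2\Big)^{2-\alpha}=\frac{c^\alpha t^2}{\kappa^2}.\tag{1.5}$$

We use one concentration inequality.

**Theorem 1.1.2** (Talagrand [14]). *Let $F$ be a convex $\sigma$-Lipschitz function on $\mathbb R^n$, evaluated at independent uniform signs. Then $P\{|F-\operatorname{med}F|\ge u\}\le4\exp(-u^2/16\sigma^2)$.*

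### 1.2 Designs

Write $X_j$ for the columns of $X$. Our conditions are the following.

**(X1)** $\|X_j\|^2=n$ for every $j$.

**(X2)** There are integers $k=k_n$ with $\log(p/k)\sim L$ and $s\,\phi(k)=o(k)$.

**(X3)** There is a set $S$ of $s$ columns such that $\|u_S\|_1\le\|u_{S^c}\|_1$ whenever $Xu=0$.

Condition (X2) holds, for example, if $\phi(k)$ is bounded for some $k$ with $k/s\to\infty$. Condition (X3) is necessary for basis pursuit to recover every vector supported on $S$ from noiseless data. Orthogonal designs, meaning $X^TX=nI$, satisfy all three with $k=\lceil sL\rceil$. We place no further bound on the entries.

We scale the Gram matrix by $n$, where [1] uses $b_n^2$. Under (X1), Lemma 1.1.1(iii) shows that each coordinate of $X^T\xi$ is $O_P(b_n)$. It also shows that least squares on the true support has prediction error $O_P(b_n\sqrt{s/n})$. This is our oracle rate.

A design can avoid large errors by ignoring observations, so we must record how many it uses. Put
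$$r_i=\frac1p\sum_jX_{ij}^2,\qquad\omega(X)=\Big(\frac1n\sum_ir_i^{\alpha/2}\Big)^{2/(2-\alpha)}.\tag{1.6}$$
The $r_i$ average to 1. Hence $\omega(X)\le1$, with equality exactly when the rows have equal length. If $n'$ rows have equal length and the others vanish, then $\omega(X)=n'/n$. An orthogonal design has $r_i\le n/p$, so $\omega(X)\ge p/n$.

### 1.3 Scaling the LASSO

Set $x_{ij}=\sqrt{m/n}\,X_{ij}$. Then
$$\sum_ix_{ij}^2=m,\qquad Z_j:=\sum_ix_{ij}\eta_i=X_j^T\xi/T.$$
Let $U=X/\sqrt n$, $h=n(\hat\beta_\lambda-\beta)/T$ and $\tau=\lambda/2T$. The optimality condition for (1.1) becomes
$$Z-U^TUh=\tau z,\qquad \|z\|_\infty\le1,\qquad\langle z,\hat\beta_\lambda\rangle=\|\hat\beta_\lambda\|_1.\tag{1.7}$$
The bound $\|X(\hat\beta_\lambda-\beta)\|\le tT\sqrt{s/n}$ becomes $\|Uh\|\le t\sqrt s$.

## 2. MANY MODERATE ERRORS

We first show that columns with small entries force a large cross term. The proof uses a truncated second moment of a mixture likelihood ratio, as in Ingster and Suslina [11]. It then raises an exponentially small probability by concentration, a device due to Frieze [10].

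The change of measure must be linear in the entries of the design. Condition (X2) controls correlations between columns, but not between nonlinear functions of them.

### 2.1 A Minoration with the Sharp Constant

**Lemma 2.1.1.** *Assume (X1) and (X2). Let $I$ be a set of rows, and let $a_i$, $i\in I$, take values in a fixed finite subset of $(0,\infty)$. Let $J$ be a set of at least $pe^{-o(L)}$ columns. Suppose that, for a constant $A>0$ and uniformly in $j\in J$,*
$$\frac1m\sum_{i\in I}x_{ij}^2\,1\{|x_{ij}|>a_i\}\to0,\qquad\frac1m\sum_{i\in I}x_{ij}^2a_i^{\alpha-2}\ge A.\tag{2.1}$$
*Then for each $\mu<cA^{1/\alpha}$, with probability tending to 1, some $k$ of the variables $Z_j$, $j\in J$, have average greater than $\mu$.*

*Proof.* By (1.4), $A\int u\tanh(\theta u)\,d\nu=cA^{1/\alpha}$ when $A\theta^\alpha K=1$. So we can fix $A'<A$ and $\theta,M,\delta>0$ with
$$A'\theta^\alpha K<1-\delta,\qquad g:=A'\int_0^Mu\tanh(\theta u)\,d\nu>\mu+3\delta.$$
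For $i\in I$, put
$$\zeta_i=\eta_i1\{a_iL|\eta_i|\le M\},\qquad\chi_i=\tanh(\theta a_iL\zeta_i),\qquad y_{ij}=x_{ij}1\{|x_{ij}|\le a_i\}.$$
Put $\zeta_i=0$ off $I$, and $V_j=\sum_ix_{ij}\zeta_i$. Lemma 1.1.1(ii) gives
$$E\zeta_i^2\le\frac C{Lm},\qquad E\chi_i^2\le\frac{CL}m.\tag{2.2}$$
All estimates below are uniform over columns in $J$.

*Step 1: a change of measure.* By (2.1), $A_j:=m^{-1}\sum_Iy_{ij}^2a_i^{\alpha-2}\ge A'$ for large $n$. Define
$$\rho_{ij}=\frac{A'}{A_j}\,\frac{y_{ij}}{a_i}\in[-1,1],\qquad\ell_j=\prod_{i\in I}(1+\rho_{ij}\chi_i).$$
By symmetry, $E[\ell_j\mid\mathcal M]=1$. Under $dQ_j=\ell_j\,dP$, the errors remain independent and their absolute values keep their law. Lemma 1.1.1(ii) and (1.4) give
$$E_{Q_j}V_j=\sum_Ix_{ij}\rho_{ij}E[\zeta_i\chi_i]=g+o(1),$$
$$E_{Q_j}\log\ell_j=\sum_IEH(\rho_{ij}\chi_i)\le\sum_I\rho_{ij}^2EH(\chi_i)\le(A'\theta^\alpha K+o(1))L.$$
By (2.2) and the bound $|\chi_i|\le\tanh(\theta M)<1$, the $Q_j$-variances of $V_j$ and $\log\ell_j$ are at most $C/L$ and $CL$.

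Call column $j$ *regular* if
$$\sum_ix_{ij}^2\zeta_i^2\le C_0/L\qquad\text{and}\qquad\sum_ix_{ij}^2\eta_i^2\le\sqrt{m/n}.$$
This event belongs to $\mathcal M$. Its probability tends to 1 if $C_0$ is a large constant. Indeed, $\sum_Iy_{ij}^2\zeta_i^2$ has mean at most $C/L$ and terms at most $M^2/L^2$, so its variance is $O(L^{-3})$. The rest of the first sum has mean $o(1/L)$ by (2.1). The second sum is handled by Lemma 1.1.1(iii).

Let
$$B_j=\{j\text{ is regular},\ V_j\ge g-\delta,\ \ell_j\le e^{(1-\delta)L}\},\qquad W=\frac1{|J|}\sum_{j\in J}\ell_j1_{B_j}.$$
Chebyshev's inequality gives $Q_j(B_j)\to1$, so $EW\to1$. Since $E[W\mid\mathcal M]\le1$, it follows that $E[W\mid\mathcal M]\to1$ in probability.

*Step 2: the second moment.* Write $E\chi_i^2/a_i^2=d_iL/m$, where $0\le d_i\le C$. Put $\Gamma_{jl}=m^{-1}\sum_Id_ix_{ij}x_{il}$. By (2.1) and Cauchy–Schwarz, replacing $x$ by $y$ changes $\Gamma_{jl}$ by $o(1)$. Therefore
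$$E\ell_j\ell_l=\prod_I(1+\rho_{ij}\rho_{il}E\chi_i^2)\le\exp\{L(|\Gamma_{jl}|+o(1))\}.$$
For fixed $j$, the sum of $\Gamma_{jl}^2$ over any $k$ indices $l$ is at most $C^2\phi(k)$. Hence fewer than $k$ indices have $|\Gamma_{jl}|>C\sqrt{\phi(k)/k}$, and this threshold tends to 0. For those indices use $E[\ell_j\ell_l1_{B_l}]\le e^{(1-\delta)L}$. Since $k/|J|\le e^{-L+o(L)}$,
$$EW^2\le e^{o(L)}+\frac k{|J|}e^{(1-\delta)L}=e^{o(L)}.$$
By Markov's inequality, $E[W^2\mid\mathcal M]\le L\,EW^2$ with probability tending to 1. The Paley–Zygmund inequality now gives
$$P\{W\ge\tfrac14\mid\mathcal M\}\ge e^{-o(L)}\tag{2.3}$$
on an event in $\mathcal M$ whose probability tends to 1. Condition on $\mathcal M$ within this event.

*Step 3: concentration.* If $W\ge\frac14$, then at least $|J|e^{-(1-\delta)L}/4\ge k$ of the events $B_j$ occur. Let $F$ be the largest average of $V_j$ over $k$ regular columns in $J$. By (2.3), $F\ge g-\delta$ with conditional probability at least $e^{-o(L)}$.

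As a function of the signs, $F$ is convex and $\sqrt{C_0/L}$-Lipschitz. Theorem 1.1.2 therefore forces its conditional median to be at least $g-2\delta$ for large $n$. A second application gives $F\ge g-3\delta$ with probability tending to 1.

A maximizing set of columns can be chosen as a function of $\mathcal M$ and $\zeta$. Given these, the signs in the rows with $\eta_i\ne\zeta_i$ are still independent and uniform. By regularity, the average of $Z_j-V_j$ over that set has conditional second moment at most $\sqrt{m/n}\to0$. Since $g-3\delta>\mu$, the lemma follows. □

## 3. ONE LARGE ERROR

A design can weaken Lemma 2.1.1 by using larger entries. We now measure what this costs. Assume (X1) and (X2) throughout the section.

### 3.1 The Tolerance of a Row

Fix $t>0$ and let $\mathcal E=\{\|Z\|_{(k)}\le t\}$. Fix $\epsilon>0$ with $1/\epsilon$ an integer.

**Definition 3.1.1.** Row $i$ *tolerates* $v>0$ if $P\{\mathcal E\mid|\eta_i|>v\}>\epsilon$. Its *tolerance* $v_i$ is the largest number in $\{\epsilon,2\epsilon,\dots,1/\epsilon\}$ that it tolerates, or 0 if there is none.

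Since $\mathcal E$ is invariant under $\eta\mapsto-\eta$, conditioning on $\eta_i>v$ gives the same probability.

**Lemma 3.1.2.** $\displaystyle\limsup_n\frac1n\sum_ir_iv_i^{2-\alpha}\le(t/\kappa)^2.$

*Proof.* The average in the lemma is the mean over $j$ of
$$A_j^*=\frac1m\sum_ix_{ij}^2v_i^{2-\alpha}\le\epsilon^{\alpha-2}.$$
Suppose that along a subsequence it tends to a limit greater than some $A>0$. We must show that $A\le(t/\kappa)^2$.

Let $I=\{i:v_i>0\}$ and $J=\{j:A_j^*\ge A\}$. Then $|J|/p$ is bounded away from 0. Define a measure $\pi_n$ on the compact space $[0,\infty]$ by placing mass $x_{ij}^2/(mp)$ at $|x_{ij}|v_i$, for each $i\in I$ and $j\in J$. Its total mass lies between $A\epsilon^{2-\alpha}|J|/p$ and 1. Along a further subsequence, $\pi_n$ converges weakly to a nonzero measure. Let $D$ be the largest point in the support of the limit.

*Step 1: $D$ is finite.* Suppose not, and put $d=4\alpha t/\epsilon$. Then $\pi_n((d,\infty])$ is bounded away from 0. So some row $i\in I$, depending on $n$, has
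$$\sum_jx_{ij}^21\{|x_{ij}|>d/v_i\}\ge\frac{mp}{Cn}\ge\frac p{CL}.$$
For large $n$, the vector $x_i=(x_{ij})_j$ satisfies $\|x_i\|_{(k)}\ge d/v_i$. This is clear if $k$ of its entries exceed $d/v_i$ in absolute value. Otherwise $\|x_i\|_{(k)}^2\ge p/(CLk)\to\infty$.

Given the other errors, the values of $\eta_i/v_i$ for which $\mathcal E$ occurs therefore lie in an interval of length $2t/d$. The law of $\eta_i/v_i$ given $\eta_i>v_i$ converges, uniformly over intervals, to a Pareto law with density at most $\alpha$. Thus
$$P\{\mathcal E\mid\eta_i>v_i\}\le2\alpha t/d+o(1)=\epsilon/2+o(1).$$
This contradicts the definition of $v_i$.

*Step 2: the two effects add.* Fix $\delta>0$ and put $a_i=(D+\delta)/v_i$ for $i\in I$. We have $\pi_n([D+\delta,\infty])\to0$. By Markov's inequality, we can delete $o(p)$ columns from $J$ so that the first part of (2.1) holds uniformly on the remaining set $J_0$. The second part holds with $A(D+\delta)^{\alpha-2}$ in place of $A$.

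The deleted columns carry $\pi_n$-mass $o(1)$, while the mass within distance less than $\delta$ of $D$ is bounded away from 0. Hence there is a row $i\in I$ for which the set
$$J'=\{j\in J_0:D-\delta<|x_{ij}|v_i<D+\delta\}$$
satisfies $\sum_{j\in J'}x_{ij}^2\ge p/(CL)$. These entries are bounded, so $|J'|\ge p/(CL)$ with a new constant. Changing signs of columns affects neither $\mathcal E$ nor our hypotheses, so assume $x_{ij}\ge0$ on $J'$.

Apply Lemma 2.1.1 to $J'$. Because $\eta_i\to0$ in probability, its conclusion also holds for the variables $Z_j-x_{ij}\eta_i$. So with probability tending to 1, some $k$ of these have average greater than
$$cA^{1/\alpha}(D+\delta)^{1-2/\alpha}-\delta .$$
This event is independent of $\eta_i$. If $\eta_i>v_i$, then $x_{ij}\eta_i>D-\delta$ throughout $J'$. Since row $i$ tolerates $v_i$, we must have
$$cA^{1/\alpha}(D+\delta)^{1-2/\alpha}+D-2\delta\le t.$$
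Let $\delta\to0$. As $1-2/\alpha<0$, we get $0<D<t$ and $c^\alpha A\le(t-D)^\alpha D^{2-\alpha}$. Now use (1.5). □

### 3.2 The Cross Term

**Theorem 3.2.1.** *Under (E), (X1) and (X2), for every $t>0$,*
$$P\{\|X^T\xi\|_\infty\le tT\}\le P\{\|X^T\xi\|_{(k)}\le tT\}\le G_{\omega(X)}(t)+o(1).$$

*Proof.* Only the second inequality needs proof. By passing to subsequences, assume $\omega(X)\to\omega$. Put $w_i=v_i+\epsilon$. Apply Hölder's inequality to
$$r_i^{\alpha/2}=(r_iw_i^{2-\alpha})^{\alpha/2}(w_i^{-\alpha})^{1-\alpha/2}.$$
This gives
$$\omega(X)\le\Big(\frac1n\sum_ir_iw_i^{2-\alpha}\Big)^{\alpha/(2-\alpha)}\cdot\frac1n\sum_iw_i^{-\alpha}.$$
We have $w_i^{2-\alpha}\le v_i^{2-\alpha}+\epsilon^{2-\alpha}$. The rows with $v_i=1/\epsilon$ contribute at most $\epsilon^\alpha$ to the last average. Lemmas 3.1.2 and 1.1.1(i) therefore give
$$\liminf_n\sum_{v_i<1/\epsilon}P\{|\eta_i|>w_i\}\ge\Lambda_\epsilon:=\Big(\omega\big[(t/\kappa)^2+\epsilon^{2-\alpha}\big]^{-\alpha/(2-\alpha)}-\epsilon^\alpha\Big)_+ .$$
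The summands tend to 0 uniformly. We can thus select a set $I^*$ of these rows over which the sum tends to $\Lambda_\epsilon$. No row $i\in I^*$ tolerates $w_i$, so
$$P(\mathcal E)\le\prod_{i\in I^*}P\{|\eta_i|\le w_i\}+\sum_{i\in I^*}P\{\mathcal E,\ |\eta_i|>w_i\}\le e^{-\Lambda_\epsilon}+\epsilon\Lambda_\epsilon+o(1).$$
Let $\epsilon\to0$. □

**Remark 3.2.2.** If $\omega(X)$ is bounded away from 0, then $\|X^T\xi\|_\infty/b_n\to\infty$ in probability. A deterministic penalty can dominate the cross term with probability tending to 1, as the proof of Theorem 4.2.1 of [1] requires, only if $\lambda/T\to\infty$.

**Remark 3.2.3.** The order $T$ in Theorem 3.2.1 does not depend on symmetry. For general errors, subtract an independent copy. The difference is symmetric with tail asymptotic to $2R$, and its noise level is asymptotic to $2^{1/\alpha}T$. So the theorem holds with the bound $G_{\omega(X)}(2^{1-1/\alpha}t)^{1/2}+o(1)$.

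### 3.3 Application to the LASSO

A small penalty lets the cross term through, and a large one biases the nonzero coefficients. Bellec [4] calls these effects the noise barrier and the large signal bias. We use the same two ideas in a form that loses no constant.

**Theorem 3.3.1.** *Under (E) and (X1)–(X3), there are $s$-sparse vectors $\beta=\beta_n$ such that, for every $t>0$,*
$$P\Big\{\|X(\hat\beta_\lambda-\beta)\|\le tT\sqrt{s/n}\ \text{ for some }\lambda\ge0\Big\}\le G_{\omega(X)}(t)+o(1).$$

*Proof.* Take $S$ from (X3). Averaging over signs, we find a vector $\sigma$ with entries $\pm1$ on $S$ and 0 elsewhere such that $\|U\sigma\|^2\le s$. By (X3), $\sigma$ minimizes $\|u\|_1$ subject to $Uu=U\sigma$. Linear programming duality gives $q\in\mathbb R^n$ with $\|U^Tq\|_\infty\le1$ and $\langle q,U\sigma\rangle=s$.

Let $\beta=MT\sigma/n$. Choose the numbers $M=M_n$ so large that $\|q\|/M\to0$ and $\sqrt n\|\xi\|/(MT)\to0$ in probability.

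Suppose that $\|Uh\|\le t\sqrt s$ for some $\lambda$. By (1.7),
$$\langle z,M\sigma+h\rangle=\|M\sigma+h\|_1\ge\langle q,U(M\sigma+h)\rangle\ge Ms-\|q\|t\sqrt s .$$
Again by (1.7),
$$\tau\langle z,\sigma\rangle\le\langle Z,\sigma\rangle+ts,\qquad\tau\langle z,h\rangle\le\langle Z,h\rangle\le\frac{\sqrt n\|\xi\|}T\,t\sqrt s .$$
Multiply the first display by $\tau/(Ms)$ and insert the second:
$$\tau\Big(1-\frac{t\|q\|}{M\sqrt s}\Big)\le t+\frac{\langle Z,\sigma\rangle}s+\frac{t\sqrt n\|\xi\|}{MT\sqrt s}.$$
Lemma 1.1.1(iii) gives $\max_jE|Z_j|\to0$. Hence $\tau\le t+o_P(1)$, with a remainder that does not depend on $\lambda$. Using (1.7) and (X2),
$$\|Z\|_{(k)}\le\tau+\|U^TUh\|_{(k)}\le\tau+t\sqrt{s\phi(k)/k}\le t+o_P(1).$$
Apply Theorem 3.2.1 at $t+\delta$, and let $\delta\to0$. □

The theorem covers every data dependent penalty. It also covers the square root LASSO, since each of its solutions solves (1.1) for some $\lambda\ge0$.

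**Remark 3.3.2.** Suppose that $\max_{i,j}|X_{ij}|=o(\sqrt{n/m})$, as for Hadamard, Fourier and all other bounded designs. Lemma 2.1.1 then applies with all $a_i$ equal to an arbitrarily small $a$, and with $A=a^{\alpha-2}$. So the probabilities in Theorems 3.2.1 and 3.3.1 tend to 0 for every $t$. These designs miss the rate.

## 4. BLOCK DIAGONAL DESIGNS

Fix $t>0$ and integers $n'\le n$ with $n'/n\to\omega\in(0,1]$. Assume one of the following.

**(B1)** $p\le n'$.

**(B2)** $sL=o(m)$.

For Pareto tails, (B2) says $sL^\alpha=o(n)$. It allows $p$ to be much larger than $n$.

### 4.1 The Construction

Define $D$ by
$$cD^{1-2/\alpha}=\alpha t/2.\tag{4.1}$$
Kronecker products give Hadamard matrices of all orders $2^a12^b$. Ratios of consecutive such orders tend to 1, because $\log12/\log2$ is irrational. Choose such an order $m_0\ge m/D^2$ with $m_0\sim m/D^2$.

Among the first $n'$ rows, form $\lfloor n'/m_0\rfloor-1$ disjoint *main blocks* of $m_0$ rows each. Every column will be supported on one block. The nonzero entries in a main block will be $x_{ij}=\pm\sqrt{m/m_0}$, so they are at most $D$ in absolute value. Unused rows are zero.

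*Under (B1).* Put a scaled Hadamard matrix on each main block. Between $m_0$ and $2m_0$ of the first $n'$ rows remain. Split them into a fixed number $N$ of nearly equal *auxiliary blocks*. On an auxiliary block of size $l$, put $\sqrt m$ times the orthogonal matrix
$$l^{-1/2}\big(\cos(2\pi ij/l)+\sin(2\pi ij/l)\big)_{i,j\le l}.$$
For large $n$, these entries are at most $a:=D\sqrt{3N}$ in absolute value, and $l\le3m/(ND^2)$. Choose $N$ large enough that
$$(l/m)\,a^\alpha\le D^{\alpha-2}.\tag{4.2}$$
Keep a fraction $p/n'$ of the columns of each block, rounding up or down so that $p$ remain. The resulting design is orthogonal. Take $k=\lceil sL\rceil$.

*Under (B2).* Choose $k$ with $k/s\to\infty$, $k\le sL$ and $kL=o(m)$. By [3], whenever $k\log(ep/k)=o(m_0)$, there are $m_0\times p$ sign matrices $\Phi$ with $\|\Phi u\|=(1+o(1))\sqrt{m_0}\|u\|$ uniformly over $k$-sparse $u$. Distribute the scaled columns of $\Phi$ as evenly as possible among the main blocks.

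**Lemma 4.1.1.** *In either case (X1)–(X3) hold, $\omega(X)\to\omega$, and uniformly in $u\in\mathbb R^p$,*
$$\|Uu\|\ge(1-o(1))\|u\|-2\|u\|_1/\sqrt k.\tag{4.3}$$

*Proof.* Condition (X1) holds by construction. The blocks have disjoint rows, so $\|Uu\|=(1+o(1))\|u\|$ for $k$-sparse $u$. This gives (X2).

For general $u$, group the coordinates in decreasing order of magnitude, $k$ at a time. The Euclidean norms of all groups after the first sum to at most $\|u\|_1/\sqrt k$. This gives (4.3).

If $\|u_S\|_1>\|u_{S^c}\|_1$ with $|S|=s$, then $\|u\|_1\le2\sqrt s\|u\|$. For large $n$, (4.3) then shows $Uu\ne0$. This gives (X3).

Each main block receives $(1+o(1))pm_0/n'$ columns, since that number is at least $p/(CL)\to\infty$. Thus $r_i\to1/\omega$ uniformly on $(1+o(1))\omega n$ rows. The other nonzero rows number $o(n)$. By Hölder's inequality they contribute $o(1)$ to $n^{-1}\sum_ir_i^{\alpha/2}$. □

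### 4.2 The Cross Term

Let $\eta^*=\max_{i\le n'}|\eta_i|$. The next lemma says that the moderate errors contribute at most $\alpha t/2$, and the large ones at most $D\eta^*$.

**Lemma 4.2.1.** *For every $\delta>0$,*
$$\sum_j\big(|Z_j|-\alpha t/2-D\eta^*-\delta\big)_+^2=o_P(s).$$

*Proof.* Let $\theta=(KD^{\alpha-2})^{-1/\alpha}$. For a block $B$, let $a_B=D$ if it is a main block and $a_B=a$ otherwise. Put
$$\Psi_B=\frac1{\theta L}\sum_{i\in B}\log\cosh(\theta La_B\eta_i).$$
If column $j$ belongs to the block $B=B(j)$, Chernoff's bound gives
$$P\{|Z_j|>\Psi_B+1/\theta+u\mid\mathcal M\}\le2e^{-L-\theta Lu}.$$
Since $pe^{-L}=s$, integration gives
$$E\sum_j\big(|Z_j|-\Psi_{B(j)}-1/\theta\big)_+^2\le4s/(\theta L)^2=o(s).\tag{4.4}$$
By Lemma 1.1.1(ii), (1.4), (4.1) and (4.2), uniformly over blocks,
$$E\Psi_B+\frac1\theta\le\frac{D^{\alpha-2}\theta^{\alpha-1}K}{\alpha-1}+\frac1\theta+o(1)=\frac{\alpha t}2+o(1).$$

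It remains to control the fluctuations of all the $\Psi_B$ together. The $i$th term of $\Psi_B$ lies between 0 and $a_B|\eta_i|$. Fix $w>0$, and first keep only the terms with $|\eta_i|\le w$. By Lemma 1.1.1(i), the variances of these truncated sums, added over all blocks, are at most $Cw^{2-\alpha}$ for large $n$. So none exceeds its mean by $\delta/2$, except with probability $Cw^{2-\alpha}/\delta^2$.

Next consider the errors with $|\eta_i|>w$. The probability that two fall in one block, or that one falls in an auxiliary block, is $O(m/n)\to0$. Otherwise they add at most $D\eta^*$ to any $\Psi_B$.

Letting $n\to\infty$ and then $w\to0$, we get
$$P\Big\{\max_B\Psi_B+1/\theta\le\alpha t/2+D\eta^*+\delta\Big\}\to1.$$
Combine this with (4.4). □

By Lemma 1.1.1(i), $P\{\eta^*\le w\}\to\exp(-\omega w^{-\alpha})$. For $w=(2-\alpha)t/(2D)$, equations (4.1) and (1.5) give $w^{2-\alpha}=(t/\kappa)^2$. Therefore
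$$\lim_{\delta\to0}\lim_nP\{\alpha t/2+D\eta^*\le t-3\delta\}=G_\omega(t).\tag{4.5}$$

### 4.3 Application to the LASSO

**Theorem 4.3.1.** *Assume (E) and either (B1) or (B2). The designs of Section 4.1 satisfy (X1)–(X3) and $\omega(X)\to\omega$. For these designs there are deterministic penalties $\lambda\sim2tT$ such that*
$$\inf_{\|\beta\|_0\le s}P\Big\{\|X(\hat\beta_\lambda-\beta)\|\le tT\sqrt{s/n}\Big\}\to G_\omega(t).$$

*Proof.* By Lemma 4.1.1 and Theorem 3.3.1, only the lower limit needs proof. Fix a small $\delta>0$ and take $\tau=t-\delta$. Let $S$ be a set of size $s$ containing the support of $\beta$. All estimates below are uniform in $\beta$.

Lemma 1.1.1(iii), with $y_i^2=s^{-1}\sum_{j\in S}x_{ij}^2$, gives $\|Z_S\|=o_P(\sqrt s)$. Work on the event in (4.5). There Lemma 4.2.1 gives $\sum_j(|Z_j|-\tau+\delta)_+^2=o_P(s)$.

By (1.7), $\|Uh\|^2=\langle Z,h\rangle-\tau\langle z,h\rangle$ and $\langle z,h\rangle\ge\|h_{S^c}\|_1-\|h_S\|_1$. Cauchy–Schwarz now yields
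$$\|Uh\|^2+\delta\|h_{S^c}\|_1\le(\tau+o_P(1))\sqrt s\,\|h\|.$$
Outside an event of probability $o(1)$, this implies $\|h\|_1\le(1+t/\delta)\sqrt s\|h\|$. Then (4.3) gives $\|h\|\le(1+o(1))\|Uh\|$, and so
$$\|Uh\|\le(t-\delta+o_P(1))\sqrt s.$$
Let $\delta\to0$ slowly with $n$, and use (4.5). □

For orthogonal designs with $p$ comparable to $n$, no further condition on the design is needed.

**Corollary 4.3.2.** *Assume (E), $p\le n$ and $p/n\to\omega\in(0,1]$. Take suprema over all $X$ with $X^TX=nI$. For every $t>0$,*
$$\sup_X\inf_{\|\beta\|_0\le s}P\Big\{\|X(\hat\beta_\lambda-\beta)\|\le tT\sqrt{s/n}\ \text{ for some }\lambda\ge0\Big\}\to G_\omega(t).$$
*With $s=1$, we also have $\sup_XP\{\|X^T\xi\|_\infty\le tT\}\to G_\omega(t)$. In particular, if $R(t)\sim t^{-\alpha}$, then*
$$\sup_{U\in O(n)}P\Big\{\|U^T\xi\|_\infty\le t\,n^{1/\alpha-1/2}(\log n)^{(\alpha-1)/2}\Big\}\to\exp\{-(\kappa/t)^{2\alpha/(2-\alpha)}\}.$$

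*Proof.* Orthogonal designs satisfy (X1)–(X3) and $\omega(X)\ge p/n$. Theorems 3.2.1 and 3.3.1, applied to nearly maximizing sequences, give the upper limits.

For the lower limits, use (B1) with $n'=p$. The first follows from Theorem 4.3.1. The second follows from (4.5) and Lemma 4.2.1 with $s=1$. □

## 5. CONCLUSIONS

Under (E) and (X1)–(X3), with $\omega(X)$ bounded away from 0, the LASSO cannot come arbitrarily close to the oracle rate in the manner of [1]. It loses the factor $T/b_n=L^{(\alpha-1)/2+o(1)}$ whatever the penalty. Under (B1) or (B2), both this factor and the probability $G_\omega(t)$ are exact.

The optimal designs of Section 4 split the sample into $L^{\alpha-1+o(1)}$ blocks. The block size depends on the target $t$. It allots the fraction $\alpha/2$ of that target to the moderate errors and the rest to the largest one.

Three limitations remain. The exact constant is proved only for symmetric errors. The lower bound says nothing when $\omega(X)\to0$, that is, when the design effectively discards almost all observations. Finally, the results concern the LASSO and its cross term, and do not constrain estimators built on a robust loss.
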